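# Selection Rules under Convex Penalties: Enforcement and Its Exact Worst-Case Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection rule lists the supports that a fitted model may have. The hierarchies of the pliable Lasso family are examples. A penalty enforces a rule if the penalized least squares solution obeys it for almost every response. We show that every rule allowing the empty and the full model is enforced by a norm, on every design without zero columns.

We then identify the worst-case number of variables that a convex penalty must select in order to enforce a rule. It is the value of an online covering problem, in which the true variables arrive one at a time and no purchase can be undone. Under a mutual coherence condition, each online strategy gives an explicit norm that selects no more than the strategy buys. Conversely, each finite convex penalty that enforces the rule selects as much as some strategy buys, for suitable signals and arbitrarily small noise.

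Enforcement is therefore free of false positives exactly when the rule is closed under intersection. With enough predictors, group-level hierarchy and weak heredity inflate the worst-case model size by a factor of exactly $3/2$ at even sparsity levels. Weak heredity up to order $r$ inflates it by a factor of order $r$ once the sparsity is at least $r$.

## 1 Introduction

Subject knowledge often restricts which variables may appear together in a regression model. An interaction may require both of its main effects, or only one. A modified effect may require its own main effect, or any main effect from the same group. The pliable Lasso (Tibshirani and Friedman, 2020), its grouped version (Kim et al., 2021) and the sparse-group pliable Lasso (SGPL) of Davoudabadi et al. (2026) express such restrictions through a convex penalty. The last of these moves from a group-level to a predictor-level hierarchy and adds sparsity within groups. Its authors note that the hierarchy is then encouraged but not guaranteed. This raises two questions. Which restrictions can a convex penalty guarantee, and what does the guarantee cost in spurious variables?

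Existing answers concern particular classes of penalties. Sums of Euclidean norms over overlapping groups produce families of supports closed under intersection (Zhao et al., 2009; Jenatton et al., 2011). The latent group Lasso produces families closed under union, with recovery guarantees that depend on the values of the coefficients (Jacob et al., 2009; Obozinski et al., 2011). Yan and Bien (2017) compare the two constructions, and Bien et al. (2013) treat strong and weak heredity. Bach (2010) and El Halabi et al. (2018) study which patterns survive the convex relaxation of a set function. Wang et al. (2024) formalize arbitrary selection rules and examine which ones the two group penalties can respect. Traonmilin et al. (2021) optimize over all convex regularizers, but for noiseless recovery of the coefficients. We know of no earlier result that treats enforcement over all rules and all convex penalties.

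In this article, we answer both questions in that generality. We introduce the *gated Lasso*, in which the kink of each absolute value is switched off by a smooth function of the coefficients. Suitable gates enforce any rule that allows the empty and full models (Theorem 1).

Our main result is that, in the worst case over signals and small noise, convex penalties are exactly as powerful as online algorithms. A gated norm can run any online strategy on the coefficients in decreasing order of magnitude (Theorem 2, under mutual coherence). No finite convex penalty does better, because it cannot react to a variable before selecting it (Theorem 3). For norms and rules not closed under intersection, false positives persist even with an orthogonal design and arbitrarily strong, unbalanced signals (Theorem 4).

Section 2 defines rules and strategies. Section 3 introduces the gated Lasso and states the theory. Section 4 constructs and evaluates the gates. Section 5 gives two extensions, Section 6 computes the price of standard rules, and Section 7 concludes. Proofs are in the Supplementary material.

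## 2 Pliable penalties and selection rules

**Notation.** With the unpenalized intercept terms projected out, the pliable model is a linear model
$$y=X\gamma^*+\varepsilon .$$
Here $\gamma^*\in\mathbb R^d$ stacks the main effects $\beta_j$ and the interactions $\theta_{jk}$, and the $n\times d$ matrix $X$ is the augmented design, with columns $X_1,\dots,X_d$. Nothing below requires this origin of $X$. We assume $d\ge2$ and write $[d]=\{1,\dots,d\}$. For a penalty $\Omega$ and $\lambda>0$, the estimator $\hat\gamma$ minimizes
$$\frac1{2n}\|y-X\gamma\|_2^2+\lambda\,\Omega(\gamma). \tag{1}$$
We write $S=\operatorname{supp}\gamma^*$, $\hat S=\operatorname{supp}\hat\gamma$ and $\hat r=y-X\hat\gamma$. The dual of a norm $\Omega$ is $\Omega^*$. A design is *orthogonal* if $X^\top X=nI$.

A *rule* is a family $\mathcal F$ of subsets of $[d]$ that contains $\emptyset$ and $[d]$. Its members are *admissible*. A penalty *enforces* $\mathcal F$ on $X$ if, for every $\lambda>0$ and Lebesgue-almost every $y$, the support $\hat S$ is admissible.

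These definitions lose nothing for norms. On an orthogonal design, a norm selects each of $\emptyset$ and $[d]$ on an open set of responses. Moreover, for a finite convex penalty on such a design, every vector is the solution for some response. Exceptional responses therefore cannot be excluded, and neither can very small nonzero estimates.

A *history* is a finite sequence of distinct indices, called *requests*. A *strategy* $T$ assigns to each history $h$ an admissible set $T(h)$ that contains the requests. We require $T(\emptyset)=\emptyset$, and $T(h)\subseteq T(h')$ whenever $h$ is a prefix of $h'$. Thus a strategy buys variables so as to remain admissible, and never returns any. This is an online covering problem of the kind studied by Alon et al. (2009). Define
$$b_T(S)=\max\{|T(h)|:\ h\text{ has its requests in }S\},\qquad b(s)=\min_T\ \max_{S\in\mathcal F,\ |S|\le s} b_T(S).$$
The number $b(s)$ depends only on the rule.

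## 3 Gated Lasso

A *gate* is a function $g:\mathbb R^d\to[0,\infty)$ that is positively homogeneous of degree one, even in each coordinate, and $C^2$ away from the origin. On the unit sphere it must satisfy
$$g\le1,\qquad \|\nabla g\|_2\le H,\qquad \|\nabla^2g\|_{\rm op}\le H,\qquad\text{where } H=121 .$$
Fix $0<\eta\le1/10$ and put $\tau=\eta/(2Hd)$. Given gates $g_1,\dots,g_d$, the gated Lasso penalty is
$$\Omega(\gamma)=\eta\|\gamma\|_2+\sum_{j=1}^dN_j(\gamma),\qquad N_j(\gamma)=\sqrt{\gamma_j^2+\tau^2g_j(\gamma)^2}. \tag{2}$$
Where $g_j$ vanishes, $N_j$ is the usual absolute value. Where $g_j>0$, the kink at $\gamma_j=0$ disappears. The coupling term $\|(\beta_j,\theta_j)\|_2$ of the pliable Lasso works in the same way. The difference is that gates need not be convex.

**Proposition 1 (Convexity and uniqueness).** *The penalty (2) is a norm, and $\|\gamma\|_1\le\Omega(\gamma)\le(1+2\eta)\|\gamma\|_1$. The function $\Omega-\frac\eta2\|\cdot\|_2$ is also a norm. For every $X$, $y$ and $\lambda$, the minimizer of (1) is unique.*

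*Proof.* See Section A.1.

The KKT condition for (1) is $\hat u:=X^\top\hat r/(n\lambda)\in\partial\Omega(\hat\gamma)$. The next two results show how gates act through it.

**Proposition 2 (KKT conditions).** *Let $\Omega$ be as in (2) and let $u\in\partial\Omega(\gamma)$.*

1. *For all $j$, $|u_j|\le1.15$ and $u_j\gamma_j\ge0$.*
2. *If $N_j(\gamma)>0$, then*
$$u_j=\frac{\eta\gamma_j}{\|\gamma\|_2}+\frac{\gamma_j}{N_j}+\sum_{i:\,N_i>0}\frac{\tau^2g_i\,\partial_jg_i}{N_i}. \tag{3}$$
*In particular, $u_j=0$ if $\gamma_j=0$ and $g_j(\gamma)>0$.*
3. *If $\gamma_j\ne0$ and $|u_j|\le1/2$, then $|\gamma_j|<g_j(\gamma)$.*

*Proof.* See Section A.2.

**Proposition 3 (Generic residuals).** *Let $\Omega$ be as in (2). For every $X$, $\lambda$ and nonzero $v\in\mathbb R^n$, the set of $y$ with $\hat\gamma\neq0$ and $v^\top\hat r=0$ is Lebesgue-null.*

*Proof.* See Section A.3.

Our bounds on the selected set use a standard condition from the Lasso literature (see Lounici, 2008).

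**Assumption 1 (Coherence and tuning at level $b\ge1$).**
$$\max_{i,j}\big|(X^\top X/n-I)_{ij}\big|\le\frac1{8b},\qquad \|X^\top\varepsilon/n\|_\infty\le\frac\lambda8 .$$

Suppose the first inequality holds and $\varepsilon\sim N(0,\sigma^2I)$. Then the second holds with probability at least $1-1/d$ whenever $\lambda\ge12\sigma\sqrt{\log(2d^2)/n}$.

**Theorem 1 (Every rule can be enforced).** *Let $\mathcal F$ be a rule and let $R\ge1$. There is a norm of the form (2) with the following properties.*

1. *It enforces $\mathcal F$ on every design without zero columns, including designs with $d>n$.*
2. *Suppose that $S$ is admissible and nonempty, and that Assumption 1 holds at level $|S|$. Suppose also that the nonzero $|\gamma_j^*|$ are at least $3\lambda$ and within a factor $R$ of one another. Then $\hat S=S$.*

*In particular, on an orthogonal design, the supports selected on sets of positive measure are exactly the members of $\mathcal F$.*

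*Proof.* See Section A.5.

The Lasso bounds the number of selected variables without any condition on the sizes of the coefficients. The next two theorems determine what remains of that guarantee when a rule is enforced.

**Theorem 2 (From strategies to norms).** *Let $T$ be a strategy for $\mathcal F$, and let $\Omega_T$ be the norm (2) with the gates of Section 4.1.*

1. *$\Omega_T$ enforces $\mathcal F$ on every design whose columns are nonzero and pairwise distinct up to sign.*
2. *Let $\gamma^*$ be arbitrary, and suppose that Assumption 1 holds at a level $b\ge b_T(S)$. Then $\hat S\cup S\subseteq T(h)$ for some history $h$ with requests in $S$. Moreover,*
$$\|\hat\gamma-\gamma^*\|_\infty\le\tfrac32\lambda,\qquad \tfrac1n\|X(\hat\gamma-\gamma^*)\|_2^2\le2b\lambda^2 .$$

*Proof.* See Section A.6.

**Theorem 3 (From convex penalties to strategies).** *Let $\Omega:\mathbb R^d\to\mathbb R$ be any convex function that enforces $\mathcal F$ on an orthogonal design $X$.*

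1. *For all $\lambda,\delta>0$ there is a strategy $T$ with the following property. Take any $S\subseteq[d]$ and any nonempty history $h$ with requests in $S$. Then there are a $\gamma^*$ with support $S$ and a nonempty open set of noise vectors on which $\|X^\top\varepsilon/n\|_\infty<\delta$ and $\hat S\supseteq T(h)$.*

2. *If $\Omega$ is a norm, then for each $\nu\in(0,1)$ there is a strategy $T$ with the following property. For any such $S$ and $h$, there are a symmetric $\Sigma$ with $\|\Sigma-I\|_{\rm op}\le\nu$ and a vector $\gamma^\circ$ with support $S$ such that*
$$\Pr\{\hat S\supseteq T(h)\}\to1\qquad(n\to\infty)$$
*whenever $X_n^\top X_n/n=\Sigma$, $\gamma^*=\lambda_n\gamma^\circ$, $\varepsilon\sim N(0,\sigma^2I)$ and $\sqrt n\,\lambda_n\to\infty$.*

*Proof.* See Section A.7.

**Corollary 1 (Exact price).** *Let $b(s)\ge1$. Some norm enforces $\mathcal F$ on the designs of Theorem 2(1) and satisfies $|\hat S|\le b(s)$ whenever $S\in\mathcal F$, $|S|\le s$ and Assumption 1 holds at level $b(s)$. No finite convex penalty that enforces $\mathcal F$ achieves a smaller bound, even on orthogonal designs with arbitrarily small noise.*

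**Corollary 2 (Rules that cost nothing).** *The following are equivalent.*

1. *$\mathcal F$ is closed under intersection.*
2. *Some norm enforces $\mathcal F$ on orthogonal designs and has $\hat S\subseteq S$ whenever $S$ is admissible and nonempty and Assumption 1 holds at level $|S|$.*
3. *Some finite convex penalty has these two properties.*

*Proof.* See Section A.8 for both corollaries.

The signals in Theorem 3 may have coefficients close to the selection threshold, and the event in its first part may have small probability. For norms, false positives occur without either feature.

**Theorem 4 (Strong signals do not help).** *Let a norm enforce $\mathcal F$ on an orthogonal design, and let $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. Suppose that $S_1,S_2\in\mathcal F$ and $S_1\cap S_2\notin\mathcal F$. Then one of the two sets, call it $S$, satisfies for all $\lambda,M>0$*
$$\inf\Big\{\Pr(\hat S\subseteq S):\ \operatorname{supp}\gamma^*=S,\ \min_{j\in S}|\gamma^*_j|\ge M\Big\}=0 .$$

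*Proof.* See Section A.9.

**Remark 1.** The signals in Theorem 4 have an unbounded ratio between their largest and smallest nonzero coefficients. Theorem 1 shows that this feature cannot be removed.

**Remark 2.** If a norm equals $\alpha\|\cdot\|_1$ plus a convex function, with $\alpha>0$, then Lemma 2 in Section A.9 shows that it selects all $2^d$ supports with positive probability on an orthogonal design. This applies to the SGPL with $\alpha>0$, at every fixed $\lambda$.

## 4 Algorithm

### 4.1 The gates of a strategy

Call a history $h=(j_1,\dots,j_k)$ *effective* if $j_i\notin T(j_1,\dots,j_{i-1})$ for every $i$. For $\gamma\ne0$, put $\xi_j=\gamma_j^2/\|\gamma\|_2^2$. To a nonempty effective history we attach the list $Q_h$ of *gaps*
$$\xi_{j_k}\qquad\text{and}\qquad \xi_{j_i}-\xi_a\quad\big(1\le i\le k,\ \ a\notin T(j_1,\dots,j_{i-1})\cup\{j_i\}\big).$$
Let $C_h$ be the open cone on which all these gaps are positive. Define
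$$\varphi_h(\gamma)=\Big(\sum_{q\in Q_h}\frac1{q(\gamma)}\Big)^{-3}\ \text{ on }C_h,\qquad \varphi_h=0\ \text{ elsewhere}.$$
Let $\mathcal H_j$ be the set of effective histories in which $j$ is first bought at the last request. The gates are
$$g_j(\gamma)=\|\gamma\|_2\sum_{h\in\mathcal H_j}\varphi_h(\gamma),\qquad g_j(0)=0. \tag{4}$$
Section A.6 verifies that these are gates.

### 4.2 Algorithm overview

The sum in (4) can be exponentially long, but at most one of its terms is nonzero at any point.

**Algorithm 1 (Evaluation of $\Omega_T$ at $\gamma\neq0$).**

1. Start with the empty history $h$ and set all $g_j=0$.
2. Find the largest $|\gamma_a|$ with $a\notin T(h)$. If there is no such $a$, or the maximum is zero or attained twice, go to step 4.
3. Append $a$ to $h$. Set $g_j=\|\gamma\|_2\,\varphi_h(\gamma)$ for each newly bought $j$. Return to step 2.
4. Output (2).

Write $h(\gamma)$ for the final history, with $h(0)=\emptyset$. The nonempty effective histories $h$ with $\gamma\in C_h$ are exactly the nonempty prefixes of $h(\gamma)$. Hence
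$$g_j(\gamma)>0\iff j\in T(h(\gamma)). \tag{5}$$

One evaluation takes $O(d^3)$ arithmetic operations and at most $d$ calls to $T$. If $T$ runs in polynomial time, then (1) is a convex program with a polynomial-time evaluation oracle.

This is useful even for rules closed under intersection. Consider the rule that $c$ is active whenever both members of one of $m$ disjoint pairs are active. There are $2^m$ minimal zero patterns containing $c$. The zero patterns of an overlapping group Lasso are the unions of its groups (Jenatton et al., 2011), so representing this rule exactly takes $2^m$ groups. The gated norm needs only $O(m^3)$ operations.

## 5 Extensions to other models

Theorems 2 and 3 compare sets and not only their sizes. The correspondence with online strategies therefore also holds for any increasing cost of the selected set. Examples are the number of active groups and the cost of measuring the variables involved.

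Theorem 3(1) also covers mildly nonconvex penalties. Fix $\lambda$, and suppose that $\Omega'=\Omega+\frac c2\|\cdot\|_2^2$ is finite and convex with $\lambda c<1$. On an orthogonal design, the solution of (1) is the solution for $\Omega'$ with response $y/(1-\lambda c)$ and tuning parameter $\lambda/(1-\lambda c)$. The proof of Theorem 3(1) uses enforcement at one value of the tuning parameter only, so it applies unchanged.

## 6 Benchmark rules

The predictor-level hierarchy $\theta_{jk}\ne0\Rightarrow\beta_j\ne0$ is closed under intersection, and so is strong heredity. Both cost nothing. The weaker rules below are not closed under intersection.

**Proposition 4 (Prices of standard rules).** *Let $k\ge1$.*

1. ***Group-level hierarchy.*** *Suppose that an active interaction requires some active main effect in its predictor group. If there are at least $k$ groups, each with at least two predictors, then $b(2k)=3k$.*
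2. ***Weak heredity.*** *Suppose that an active pairwise interaction requires at least one of its two main effects. If there are at least $2k$ predictors, then $b(2k)=3k$.*
3. ***Weak heredity up to order $r$.*** *Index the coefficients by the nonempty sets of at most $r$ predictors. Suppose that an active set of size $m\ge2$ requires an active subset of size $m-1$. If there are at least $kr$ predictors, then*
$$\frac{k(r+1)(r+2)}6\le b(kr)\le kr^2 .$$

*Proof.* See Section A.10.

Under the first two rules, every enforcing convex penalty has instances in which at least a third of the selected variables are spurious. Under the third, a true model of size $r$ can force more than $r^2/6$ selections. The loss can also be total: for $\mathcal F=\{\emptyset,\{1,2\},\{1,3\},[d]\}$ with $d\ge4$, we have $b(2)=d$. When the rule asks for a connected set in a graph, the covering problem is the online Steiner tree problem of Imase and Waxman (1991).

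## 7 Discussion

Convexity places no restriction on which rules can be enforced, beyond allowing the empty and the full model. Its effect is on the number of spurious variables. For the pliable family, this supports the move from a group-level to a predictor-level hierarchy made by Davoudabadi et al. (2026): the stricter rule is the one that can be enforced without false positives.

For other rules, the results favour a two-stage procedure. Under Assumption 1 one can first select a subset of $S$, using zero gates, and then pass to its smallest admissible superset. If $S$ is admissible, this selects at most $|S|$ variables. The second stage may be computationally hard, but it is not bound by the online price.

The results have limits. Our upper bounds use mutual coherence, and we have not extended them to restricted eigenvalue or irrepresentable conditions. The price $b(s)$ is a worst case, and Theorem 1 shows that strong balanced signals need not pay it. Coefficients that enter only to satisfy the rule can be very small, so the gated Lasso is mainly a device for establishing what is possible. We have not studied its numerical behaviour.

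---

# Supplementary material

## A Theoretical proofs

### A.1 Proposition 1

We use the classical fact that a smooth homogeneous function becomes convex when a large multiple of the Euclidean norm is added (Schneider, 2014, Section 1.7).

At a unit vector $\gamma$, homogeneity gives $\nabla^2g_j(\gamma)\gamma=0$. Therefore
$$\nabla^2g_j(\gamma)\succeq-H(I-\gamma\gamma^\top),$$
and $I-\gamma\gamma^\top$ is the Hessian of $\|\cdot\|_2$ at that point. For $0\le c\le1$, the function $c\tau g_j+\frac\eta{2d}\|\cdot\|_2$ is thus convex on segments that avoid the origin. By continuity it is convex everywhere. Since $g_j\ge0$,
$$N_j(\gamma)=\max\{a\gamma_j+c\tau g_j(\gamma):\ a^2+c^2\le1,\ c\ge0\}.$$
Hence $N_j+\frac\eta{2d}\|\cdot\|_2$ is convex. Summing over $j$ shows that $\Omega_0=\Omega-\frac\eta2\|\cdot\|_2$ is convex. Both $\Omega_0$ and $\Omega$ are even, homogeneous and at least $\|\cdot\|_1$, so they are norms. Also
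$$\Omega(\gamma)\le\|\gamma\|_1+(\eta+d\tau)\|\gamma\|_2, \tag{6}$$
which gives the upper bound.

A minimizer of (1) exists by coercivity. The loss is strictly convex in the fitted values, so all minimizers share the same $\hat r$, the same $\hat u$ and the same value of $\Omega$. If that value is zero, the minimizer is $0$. Otherwise
$$\hat u=u_0+\frac\eta2\,\frac{\hat\gamma}{\|\hat\gamma\|_2},\qquad u_0\in\partial\Omega_0(\hat\gamma).$$
The vector $\hat\gamma$ is an outer normal at $u_0$ to the dual unit ball of $\Omega_0$. So $u_0=\Pi(\hat u)$, where $\Pi$ is the Euclidean projection onto that ball. Consequently
$$\hat\gamma=t\,(\hat u-\Pi(\hat u))\quad\text{for some }t>0. \tag{7}$$
The value of $\Omega$ determines $t$, which proves uniqueness. ∎

### A.2 Proposition 2

**(1)** By (6), $|u_j|\le\Omega(e_j)\le1.15$. Changing the sign of $\gamma_j$ leaves $\Omega$ unchanged, so the subgradient inequality gives $u_j\gamma_j\ge0$.

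**(2)** Here $\gamma\ne0$. Each $N_i$ with $N_i(\gamma)>0$ is differentiable at $\gamma$. If $N_i(\gamma)=0$, then $i\ne j$ and $N_i(\gamma+te_j)=\tau g_i(\gamma+te_j)$. This has derivative zero at $t=0$, where $g_i$ attains its minimum. Thus $\Omega$ is differentiable along $e_j$, and $u_j$ equals the derivative (3). If $\gamma_j=0$, every $\partial_jg_i$ vanishes by evenness, and so $u_j=0$.

**(3)** The first and third terms in (3) have total absolute value at most $\eta+d\tau H\le0.15$. Hence $|\gamma_j|\le0.65\,N_j$. Squaring and rearranging gives $|\gamma_j|\le0.86\,\tau g_j(\gamma)$. Since $\gamma_j\ne0$, it follows that $|\gamma_j|<g_j(\gamma)$. ∎

### A.3 Proposition 3

Suppose that $\hat\gamma\ne0$ and $v^\top\hat r=0$. Then $\Omega^*(\hat u)=1$. Hence
$$\hat r=\frac{n\lambda\,\omega}{\Omega^*(X^\top\omega)}$$
for a unit vector $\omega\perp v$ with $X^\top\omega\ne0$. By (7),
$$y=\hat r+tX\big(\hat u-\Pi(\hat u)\big).$$
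The right side is a locally Lipschitz function of $(\omega,t)$. This pair ranges over a manifold of dimension $n-1$, which is empty if $n=1$. The image is therefore null in $\mathbb R^n$. ∎

### A.4 A lemma on incoherent designs

**Lemma 1.** *Let $\Omega$ have the form (2), and let Assumption 1 hold at level $b$. Suppose that $|S\cup\operatorname{supp}\gamma|\le b$ for every $\gamma$ that has a subgradient $u$ with $|u_j|\le1/2$ for all $j\notin S$. Then $|\hat u_j|\le1/2$ for all $j\notin S$, and the two error bounds of Theorem 2 hold.*

*Proof.* Put $\Sigma=X^\top X/n$, $w=X^\top\varepsilon/n$ and $\Delta=\hat\gamma-\gamma^*$. The KKT condition reads $\Sigma\Delta=w-\lambda\hat u$.

Assume for the moment that $|\hat u_j|\le1/2$ outside $S$. Then $\Delta$ has at most $b$ nonzero entries, so $\|(\Sigma-I)\Delta\|_\infty\le\|\Delta\|_\infty/8$. By Proposition 2(1),
$$\|\Delta\|_\infty\le\tfrac87\big(\tfrac18+1.15\big)\lambda\le\tfrac32\lambda,\qquad \Delta^\top\Sigma\Delta\le b\|\Delta\|_\infty\|\Sigma\Delta\|_\infty\le2b\lambda^2 .$$
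For $j\notin S$ we have
$$\hat\gamma_j+\lambda\hat u_j=w_j-((\Sigma-I)\Delta)_j .$$
The two terms on the left do not have opposite signs. Hence $|\hat u_j|\le\frac18+\frac3{16}=\frac5{16}$.

The same argument applies to the response $ty$ for $0\le t\le1$, with signal $t\gamma^*$ and noise $t\varepsilon$. So $\max_{j\notin S}|\hat u_j|$ never lies in $(5/16,1/2]$. This maximum is zero at $t=0$. It is continuous in $t$, because $\hat r$ is the projection of the response onto the convex set $\{r:\Omega^*(X^\top r)\le n\lambda\}$. It is therefore at most $5/16$ at $t=1$. ∎

### A.5 Theorem 1

Let $Z$ be the cone of nonzero vectors whose support is admissible and whose nonzero entries have magnitudes within a factor $3R$ of one another. Its intersection with the unit sphere is closed and invariant under sign changes.

Every closed subset of the sphere is the zero set of a smooth nonnegative function. Take such a function for $Z$, average it over sign changes, and extend it homogeneously. After multiplication by a small constant, this is a gate $g$ with zero set $Z\cup\{0\}$. Use $g_j=g$ for all $j$.

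**(1)** If $g(\hat\gamma)=0$, then $\hat S$ is admissible. If $g(\hat\gamma)>0$ and $\hat\gamma_j=0$, then $X_j^\top\hat r=0$ by Proposition 2(2). This is a null event by Proposition 3. So, outside a null set, $g(\hat\gamma)>0$ implies $\hat S=[d]\in\mathcal F$.

**(2)** Let $\tilde\Omega=\|\cdot\|_1+\eta\|\cdot\|_2$ be the penalty with zero gates, and let $\tilde\gamma$ be its solution. By Proposition 2(3), Lemma 1 applies with $b=|S|$. It gives $\operatorname{supp}\tilde\gamma\subseteq S$ and $\|\tilde\gamma-\gamma^*\|_\infty\le3\lambda/2$. Thus
$$\tfrac12|\gamma_j^*|\le|\tilde\gamma_j|\le\tfrac32|\gamma_j^*|\qquad(j\in S),$$
so $\tilde\gamma$ has support $S$ and lies in $Z$. Since $\Omega\ge\tilde\Omega$ with equality on $Z$, the vector $\tilde\gamma$ also minimizes (1). By uniqueness, $\hat\gamma=\tilde\gamma$.

For the last claim, apply (2) with $\gamma^*=3\lambda\mathbf 1_S$ and all sufficiently small $\varepsilon$. The empty support is selected for all sufficiently small $y$. ∎

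### A.6 Theorem 2

**The functions (4) are gates.** On the positive orthant, let $m(q)=(\sum_i1/q_i)^{-1}$ and $w_i=m/q_i$. Then $\sum_iw_i=1$ and
$$\partial_im=w_i^2,\qquad \partial_i\partial_lm=\frac2m\big(w_i^2w_l^2-\mathbf 1_{\{i=l\}}w_i^3\big).$$
It follows that
$$\sum_i|\partial_i(m^3)|\le3m^2,\qquad \sum_{i,l}|\partial_i\partial_l(m^3)|\le18m .$$
Because $m\le\min_iq_i$, the extension of $m^3$ by zero is $C^2$. Its first two derivatives vanish outside the open orthant.

Each gap has the form $q(\gamma)=\gamma^\top D\gamma/\|\gamma\|_2^2$, where $D$ is diagonal with entries in $\{0,\pm1\}$. On the unit sphere, $|q|\le1$ and
$$\nabla q=2(D\gamma-q\gamma),\qquad \nabla^2q=2(D-qI)-2\gamma\nabla q^\top-2\nabla q\,\gamma^\top .$$
These have norms at most $2$ and $12$. By the chain rule, $\varphi_h\le1$, $\|\nabla\varphi_h\|_2\le6$ and $\|\nabla^2\varphi_h\|_{\rm op}\le18\cdot4+3\cdot12=108$ there. So $\|\gamma\|_2\,\varphi_h(\gamma)$ has gradient norm at most $7$ and Hessian norm at most $1+12+108=121$.

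Of two distinct histories in $\mathcal H_j$, neither is a prefix of the other. At the first position where they differ, their gaps impose opposite inequalities. Their cones are therefore disjoint, and the same bounds hold for the sum (4). Evenness and homogeneity are clear.

We record one further bound. If $j$ is a request of $h(\gamma)$, then $j$ is first bought at that request, because the history is effective. The corresponding list of gaps contains $\xi_j$. Hence
$$g_j(\gamma)\le\|\gamma\|_2\,\xi_j^3\le|\gamma_j|. \tag{8}$$

**(1)** Apply Proposition 3 to the nonzero vectors $X_j$ and $X_i\pm X_j$ for $i\ne j$. Outside a null set, either $\hat\gamma=0$ or the numbers $|\hat u_j|$ are nonzero and distinct. The first case gives $\hat S=\emptyset$. In the second case, put $h=h(\hat\gamma)$. We show that $\hat S=T(h)$.

If $j\in T(h)$, then $g_j(\hat\gamma)>0$ by (5). Since $\hat u_j\ne0$, Proposition 2(2) gives $\hat\gamma_j\ne0$. Thus $T(h)\subseteq\hat S$.

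Suppose that $\hat\gamma$ has a nonzero entry outside $T(h)$. Then Algorithm 1 stopped at a tie, so there are distinct $i,i'\notin T(h)$ with $|\hat\gamma_i|=|\hat\gamma_{i'}|>0$. For each prefix $h'$ of $h$, exchanging $\xi_i$ and $\xi_{i'}$ only permutes the list $Q_{h'}$. For every other effective history $h'$, both $\varphi_{h'}$ and its gradient vanish at $\hat\gamma$. Therefore, for every $a$,
$$\operatorname{sign}(\hat\gamma_i)\,\partial_ig_a(\hat\gamma)=\operatorname{sign}(\hat\gamma_{i'})\,\partial_{i'}g_a(\hat\gamma).$$
Also $g_i(\hat\gamma)=g_{i'}(\hat\gamma)=0$ by (5). Formula (3) now gives $|\hat u_i|=|\hat u_{i'}|$, a contradiction. So $\hat S=T(h)\in\mathcal F$.

**(2)** Let $\gamma$ have a subgradient $u$ with $|u_j|\le1/2$ outside $S$. Take $j\in\operatorname{supp}\gamma\setminus S$. Proposition 2(3) gives $|\gamma_j|<g_j(\gamma)$. By (5), $j\in T(h(\gamma))$. By (8), $j$ is not a request of $h(\gamma)$.

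Every request of $h(\gamma)$ lies in $\operatorname{supp}\gamma$, so all of them lie in $S$. Extend $h(\gamma)$ by the remaining elements of $S$ to obtain a history $h$. Then
$$S\cup\operatorname{supp}\gamma\subseteq T(h),\qquad |T(h)|\le b_T(S)\le b .$$
Lemma 1 therefore applies. It gives the error bounds, and it shows that $\hat\gamma$ is one of the vectors $\gamma$ just considered. ∎

### A.7 Theorem 3

On an orthogonal design, $\hat\gamma=P(z)$, where $z=X^\top y/n$ and $P$ is the proximal map of $\lambda\Omega$. This map is firmly nonexpansive:
$$\|P(z')-P(z)\|_2^2\le\langle P(z')-P(z),\,z'-z\rangle. \tag{9}$$
Call $z$ *good* if all its entries are nonzero and $\operatorname{supp}P(z)\in\mathcal F$. By enforcement, good points are dense.

**(1)** We define a good point $z_h$ for every history $h$, by induction on its length. Put $\delta'=\delta/(d+2)$. Choose a good $z_\emptyset$ with $\|z_\emptyset\|_\infty<\delta'$.

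Given $z_h$ and a new request $j$, let $\gamma=P(z_h)$. If $\gamma_j\ne0$, put $z_{(h,j)}=z_h$. Otherwise consider the ray $z(t)=z_h+te_j$ for $t\ge0$. By (9),
$$\|P(z(t))-\gamma\|_2^2\le t\,P_j(z(t)). \tag{10}$$
Thus the whole solution stays fixed as long as variable $j$ is not selected.

Let $t^*=\sup\{t\ge0:P(z(t))=\gamma\}$. The equality $P(z(t))=\gamma$ means that $(z(t)-\gamma)/\lambda\in\partial\Omega(\gamma)$. This set is bounded because $\Omega$ is finite, so $t^*<\infty$. By continuity, $P(z(t^*))=\gamma$.

Take $t$ slightly larger than $t^*$. Then $P(z(t))\ne\gamma$, so (10) gives $P_j(z(t))>0$. By continuity, every nonzero entry of $\gamma$ is still nonzero. Both facts persist in a neighbourhood of $z(t)$. Choose a good $z_{(h,j)}$ in that neighbourhood, within sup-norm distance $\delta'$ of $z(t)$.

Set $T(\emptyset)=\emptyset$ and $T(h)=\operatorname{supp}P(z_h)$ for nonempty $h$. By construction, $T$ is a strategy. Each coordinate of $z_h$ that has not been requested has absolute value less than $\delta$.

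Given $S$ and $h$, let $\gamma^*$ equal $z_h$ on $S$ and zero elsewhere. Its support is $S$. Put $w=z_h-\gamma^*$ and $\varepsilon=Xw$. Then $\|X^\top\varepsilon/n\|_\infty<\delta$ and $\hat S=T(h)$. By continuity, the inequality and the inclusion $\hat S\supseteq T(h)$ hold for all nearby noise vectors.

**(2)** Let $c=\min\{\|u\|_2:\Omega^*(u)=1\}>0$. Use the construction above with $\lambda=1$ and $\delta=\nu c/(6\sqrt d)$. Let $\gamma^\circ$ be the signal it produces, and let $w=z_h-\gamma^\circ$, so that $\|w\|_2\le\nu c/6$.

Put $\gamma=P(z_h)$ and $u=z_h-\gamma\in\partial\Omega(\gamma)$. Since $h$ is nonempty, $\gamma\ne0$ and hence $\Omega^*(u)=1$. The vector $v=\gamma^\circ-\gamma=u-w$ thus satisfies $\|v\|_2\ge c/2$. Define
$$\Sigma=I+\frac{wv^\top+vw^\top}{\|v\|_2^2}-\frac{\langle w,v\rangle\,vv^\top}{\|v\|_2^4}.$$
Then $\|\Sigma-I\|_{\rm op}\le3\|w\|_2/\|v\|_2\le\nu$ and $\Sigma v=v+w=u$. So $\gamma$ is the unique minimizer of the strongly convex function
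$$F(x)=\tfrac12(x-\gamma^\circ)^\top\Sigma(x-\gamma^\circ)+\Omega(x).$$
In the stated regression model, homogeneity of $\Omega$ shows that $\hat\gamma/\lambda_n$ minimizes
$$F(x)-\big\langle X_n^\top\varepsilon/(n\lambda_n),\,x\big\rangle .$$
The random vector in the second term tends to zero in probability. Hence $\hat\gamma/\lambda_n\to\gamma$ in probability. Since $\operatorname{supp}\gamma=T(h)$, the claim follows. ∎

### A.8 Corollaries 1 and 2

For the upper bound in Corollary 1, apply Theorem 2 to a strategy that attains $b(s)$. For the lower bound, take the strategy given by Theorem 3(1). By the definition of $b(s)$, it buys at least $b(s)$ variables on some history inside an admissible set of size at most $s$.

For Corollary 2, suppose that (1) holds. Let $T(h)$ be the intersection of all admissible sets containing the requests. This is a strategy, and $T(h)\subseteq S$ for every history inside an admissible $S$. Theorem 2 gives (2), which implies (3).

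Now suppose that $S_1,S_2\in\mathcal F$ and $B=S_1\cap S_2\notin\mathcal F$. Then $B$ is nonempty. Take any finite convex penalty that enforces $\mathcal F$, and its strategy from Theorem 3(1) with $\delta=\lambda/8$. Let $h$ list the elements of $B$. The admissible set $T(h)$ strictly contains $B$, so it is not contained in both $S_1$ and $S_2$. For one of these two supports, Theorem 3(1) produces a false positive under Assumption 1. Thus (3) fails. ∎

### A.9 Theorem 4

**Lemma 2.** *Let $\Omega$ be a norm, let $P$ be the proximal map of $\lambda\Omega$, and let $\emptyset\ne B\subsetneq[d]$. Suppose that $\{z:\operatorname{supp}P(z)=B\}$ is null. Then there are a vector $\gamma^\circ$ with support $B$, a nonzero vector $a$ supported outside $B$, and a number $c$, such that $\langle a,u\rangle=c$ for all $u\in\partial\Omega(\gamma^\circ)$.*

*Proof.* Let $\Omega_B$ be the restriction of $\Omega$ to $\mathbb R^B$, and let $P_B$ be the proximal map of $\lambda\Omega_B$. Let $D\subseteq\mathbb R^B$ consist of the points with no zero entry at which $\Omega_B$ is differentiable. This set has full measure. Since $P_B$ is Lipschitz and onto, $P_B^{-1}(D)$ has positive measure.

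By Fubini's theorem, we can choose $x\in P_B^{-1}(D)$ such that the section of $\{z:\operatorname{supp}P(z)=B\}$ at $z_B=x$ is null. Put $\gamma^\circ=P_B(x)$, extended by zero. Every $u\in\partial\Omega(\gamma^\circ)$ satisfies
$$u_B=\nabla\Omega_B(\gamma^\circ_B)=(x-\gamma^\circ_B)/\lambda ,$$
and therefore $P(x,\lambda u_{B^c})=\gamma^\circ$. So the convex set $\{u_{B^c}:u\in\partial\Omega(\gamma^\circ)\}$ is null in $\mathbb R^{B^c}$. It thus lies in a hyperplane. ∎

Apply Lemma 2 to $B=S_1\cap S_2$. Its conclusion does not involve $\lambda$. Since $B^c=S_1^c\cup S_2^c$, the vector $a$ has a nonzero entry outside one of $S_1$ and $S_2$. Call that set $S$.

Fix $\lambda$ and $M$, and take
$$\gamma^*=t\gamma^\circ+M\mathbf 1_{S\setminus B}.$$
For large $t$, all nonzero entries of $\gamma^*$ have magnitude at least $M$. Write $w=X^\top\varepsilon/n\sim N(0,\sigma^2I/n)$. Then
$$\hat u=(\gamma^*+w-\hat\gamma)/\lambda\in\partial\Omega(\hat\gamma).$$
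Subgradients of a norm are bounded, so $\hat\gamma/t\to\gamma^\circ$ as $t\to\infty$, for every $w$. The subdifferential of a norm is invariant under positive scaling and has a closed graph. Hence $\langle a,\hat u\rangle\to c$ for every $w$.

On the event $\hat S\subseteq S$, the estimator coincides with the minimizer restricted to $\mathbb R^S$, which depends only on $w_S$. On that event,
$$\langle a,\hat u\rangle=\psi_t(w_S)+W,\qquad W=\langle a_{S^c},w_{S^c}\rangle/\lambda ,$$
for a fixed function $\psi_t$. The variable $W$ is a nondegenerate Gaussian, independent of $w_S$. For any $\kappa>0$,
$$\Pr(\hat S\subseteq S)\le\Pr\big(|\langle a,\hat u\rangle-c|>\kappa\big)+\sup_x\Pr(|W-x|\le\kappa).$$
Let $t\to\infty$ and then $\kappa\to0$. ∎

### A.10 Proposition 4

**(1)** Buy each request. If it is an interaction in a group with no main effect bought, also buy one main effect from that group. This happens at most once per group. Each group in which it happens contains at least two elements of the admissible set $S$. So at most $3|S|/2$ variables are bought.

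For the lower bound, treat $k$ groups in turn. In each, request an interaction. The strategy now holds a main effect from that group, so request a different one. The $2k$ requests form an admissible set, and at least $3k$ variables are bought.

**(2)** Buy each request. If it is an interaction with neither main effect bought, also buy both main effects. Each such event uses a new interaction of $S$ and buys a new main effect of $S$. So there are at most $|S|/2$ events, and each buys at most one variable outside $S$. For the lower bound, repeat the argument of (1) on $k$ disjoint pairs of predictors.

**(3)** For the upper bound, buy with each request a full chain of its subsets, one of each size. This costs at most $r$ per request.

For the lower bound, fix a strategy and average over random requests. Let $A_r$ be a set of $r$ predictors. Obtain $A_{i-1}$ from $A_i$ by deleting a uniformly random element, and request $A_r,\dots,A_1$ in this order. These requests form an admissible set of size $r$.

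Fix $m\le r$. After each of the $r-m+1$ requests $A_i$ with $i\ge m$, admissibility forces the strategy to hold an $m$-subset of $A_i$. An $m$-subset of $A_i$ survives the next deletion with probability $1-m/i\le1-m/r$. So, conditionally on the past at the time it is bought, a given $m$-set is contained in at most $r/m$ of the current and later requests in expectation.

The expected number of $m$-subsets of $A_r$ that are bought is therefore at least $m(r-m+1)/r$. Summing over $m$ gives
$$\frac1r\sum_{m=1}^rm(r-m+1)=\frac{(r+1)(r+2)}6 .$$
Repeat this independently on $k$ disjoint sets of $r$ predictors. Variables bought before a block starts are counted as bought at its first request. The expected total is at least $k(r+1)(r+2)/6$, so some realization of the requests reaches this value. ∎
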